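\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assn}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:} }

\title{Identifying Perceived Returns to Binary Investments\\ without Observed Price Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I show that the distribution of perceived returns to a binary investment can be identified from choices and endogenous, misperceived prices when the data contain no valid instrument. Harris (2021) requires an observed instrument that is excluded from returns and fully known to agents. I allow the known, exogenous part of price to be unobserved and to have any distribution. Under jointly normal errors and one covariance inequality, and given any exogenous covariate that shifts choices, perceived returns are identified if and only if residual prices are not normal. The covariate may be binary and may affect returns and misperceptions arbitrarily. With no covariate, identification holds unless the price density is close to normal in its tails, and a counterexample shows that non-normality alone is then insufficient. I give a consistent estimator, and I prove Harris's conjecture that odds-based moment inequalities are robust to price endogeneity.
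\end{abstract}

\section{Introduction}

This paper shows how to recover the distribution of perceived returns to an investment, in monetary units, from a cross section of binary choices and prices that contains no valid price instrument. The starting point is Harris (2021). He observes that a dollar of perceived price lowers the perceived return by a dollar, so that price variation can fix the scale of a probit. When prices are endogenous or misperceived, his result needs an observed instrument that is excluded from returns and is also \emph{known}, meaning that it moves perceived and actual prices equally. If agents notice only half of the instrument's effect, every estimated return is doubled. The moment inequalities of Dickstein and Morales (2018) likewise need an observed variable that agents know.

I allow every observed variable to have an arbitrary effect on returns and on misperceptions. The residual price is the sum of a normal part, which may be endogenous and misperceived, and a known, exogenous part with unrestricted distribution. Neither part is observed. Under one covariance inequality, Theorem \ref{main} gives an exact answer whenever some covariate shifts choices: perceived returns are identified if and only if the residual price is not normal. A covariate with two values suffices. With no covariate, the conclusion holds outside an explicit class of nearly normal price densities and can fail inside it.

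The idea that non-normality can replace an instrument is due to Geary (1942) and Reiers{\o}l (1950), and Theorem \ref{main} is a binary choice counterpart of Reiers{\o}l's theorem for linear relations. Ebbes, Wedel, B\"ockenholt, and Steerneman (2005) introduce unobserved discrete instruments in linear regression, and Lewbel, Schennach, and Zhang (2024) allow a non-normal confounder. These results use the joint distribution of the regressor and a continuous outcome. Here only the sign of the outcome is observed. Schennach and Hu (2013) treat nonlinear regressions with independent additive errors, which excludes binary outcomes.

For binary outcomes, K\"uchenhoff (1995) identifies a logit with normal measurement error and no other endogeneity. Dong (2010) and Escanciano, Jacho-Ch\'avez, and Lewbel (2016) replace exclusion with a nonlinear first stage and a linear outcome index. Mayer and Wied (2024) take the endogenous error to be a specified transformation of the rank of the first-stage residual. Theorem \ref{main} uses none of these restrictions. Taylor and Wulff (2026) note that a fully normal probit cannot identify an instrument's direct effect, and they give sensitivity bounds. In the present model, when a covariate shifts choices, full normality is the only case in which identification fails.

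The cost is that normality of the errors becomes an identifying assumption. Joint normality is the standard specification of Rivers and Vuong (1988) and holds in Harris's simulations, but his control function estimator does not need a normal first-stage error. Theorem \ref{ext} shows that this requirement can be traded for a continuous covariate and a sign restriction.

Section 2 presents the model. Section 3 states the identification results and gives an estimator. Section 4 works through examples, and Section 5 concludes. Appendices A and B contain the identification proofs. Appendix C proves the claim about odds-based inequalities that Harris supports only heuristically, and finds the exact range of endogeneity for which it holds.

\section{Model}

An agent invests, $S=1$, when the perceived return $\widetilde\pi$ is nonnegative. The researcher observes $S$, the price $P$, and covariates $Z$, which may be constant. Perceived returns and perceived prices are
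\[
\widetilde\pi=\beta(Z)-\widetilde P+\tilde\epsilon,\qquad \widetilde P=P+\alpha(Z)+\nu .
\]
This is the model of Harris (2021) with unrestricted functions in place of linear indices. Setting $\theta=\beta-\alpha$ and $e=\tilde\epsilon-\nu$, and adding a price equation, gives
\begin{equation}\label{model}
S=\one\{\widetilde\pi\ge0\},\qquad \widetilde\pi=\theta(Z)-P+e,\qquad P=\delta(Z)+A+u .
\end{equation}
Harris requires a component of $Z$ that enters $\delta$ but not $\theta$. I leave both functions unrestricted. The variables $A$ and $u$ are unobserved.

\begin{assn}\label{a1}
$Z$, $A$, and $(u,e)$ are mutually independent. The pair $(u,e)$ is normal with mean zero and nonsingular covariance matrix.
\end{assn}

Write $s^2=Var(u)$, $\sigma^2=Var(e)$, and $c=Cov(u,e)$, all unknown. The covariance $c$ collects both selection on prices and systematic misperception of $u$. The term $A$ is price variation that is exogenous and known to agents, such as a rebate that the data do not itemize. It may be discrete or degenerate, and it need not have moments.

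\begin{assn}\label{a2}
$c<\sigma^2$.
\end{assn}

Assumption \ref{a2} says that an agent whose $e$ is a dollar higher pays, on average, less than a dollar more. It allows any amount of negative selection, and any price discrimination short of full extraction. It also holds under classical measurement error, where $e$ equals $u$ plus independent noise.

A \emph{structure} consists of $\theta$, $\delta$, and the distribution of the unobservables. I say that \emph{perceived returns are identified} if all structures that satisfy the maintained assumptions and generate the observed distribution of $(S,P,Z)$ imply the same distribution of $(\widetilde\pi,P,Z)$. This distribution determines take-up under any publicized subsidy or tax targeted on $(P,Z)$. Under Assumption \ref{a1},
\begin{equation}\label{cf}
\E[\exp(ikP+ile)\mid Z]=\E[\exp(ikP)\mid Z]\,\exp(-ckl-\sigma^2l^2/2).
\end{equation}
Since $\widetilde\pi+P=\theta(Z)+e$, perceived returns are identified if and only if $\psi=(\theta(\cdot),\sigma,c)$ is. It is not necessary to separate $A$ from $u$.

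\section{Empirical Strategy}

\subsection{Identification with Endogenous, Misperceived Prices}

Let $f$ be the density of the residual price $U=A+u$. The data determine $f$ up to location. Call $f$ \emph{nearly normal} if, for some normal density $f^\circ$,
\begin{equation}\label{near}
0<\liminf_{|R|\to\infty}\frac1R\int_0^R\frac{f(p)}{f^\circ(p)}\,dp\le\limsup_{|R|\to\infty}\frac1R\int_0^R\frac{f(p)}{f^\circ(p)}\,dp<\infty .
\end{equation}
This requires both tails of $f$ to match, on average, those of one and the same normal density. Say that $Z$ \emph{shifts choices} if $\Pr(S=1\mid Z)$ is not almost surely constant. Both are properties of the observed distribution.

\begin{thm}\label{main}
Maintain Assumptions \ref{a1} and \ref{a2}.
\begin{enumerate}
\item[(a)] If $Z$ shifts choices, perceived returns are identified if and only if $f$ is not normal.
\item[(b)] If $f$ is not nearly normal, perceived returns are identified, even when $Z$ is constant.
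\item[(c)] There is a structure with constant $Z$ and non-normal $f$ at which perceived returns are not identified.
\end{enumerate}
\end{thm}

For intuition, suppose that $A$ takes two distant values, so that prices form two clusters. The response of choices to price within a cluster is contaminated by selection and misperception. The response between clusters is not, and it reveals the scale.

A general $A$ produces no clusters. The proof instead joins two observationally equivalent structures by a path that would leave choice probabilities unchanged if prices had a certain normal density $f^\circ$. Equivalence then forces a positive moving average, built from $f/f^\circ$, to be constant. One such identity implies (\ref{near}). Two of them, from two values of $Z$, imply $f=f^\circ$.

\subsection{Identification under Weaker Error Restrictions}

Assumption \ref{a2}, and normality of $u$, can be dropped in several cases. By a \emph{continuous linear shifter} I mean the maintained restriction that $Z$ is scalar, its support contains an interval, and $\theta(Z)-\delta(Z)=h_0+h_1Z$ for unknown $h_0$ and $h_1\ne0$.

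\begin{thm}\label{ext}
Perceived returns are identified in each of the following cases.
\begin{enumerate}
\item[(a)] Assumption \ref{a1} is maintained, and the true $A$ is nondegenerate and bounded above or below. Here $Z$ may be constant.
\item[(b)] Assumption \ref{a1} is maintained, there is a continuous linear shifter, and $f$ is not normal.
\item[(c)] There is a continuous linear shifter, and the following is maintained in place of Assumption \ref{a1}: $e=\rho u+\xi$ with $\rho\ge0$; $Z,A,u,\xi$ are independent; $\xi$ is nondegenerate normal; and $A$ is neither normal nor constant.
\end{enumerate}
\end{thm}

Part (a) covers any nondegenerate tax or grant of fixed sign. Parts (b) and (c) are easier than Theorem \ref{main}. A continuous shifter traces out the latent variable up to scale, after which the linear reasoning of Reiers{\o}l (1950) and Lewbel, Schennach, and Zhang (2024) applies.

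\subsection{Estimation}

Suppose that $Z$ has finite support and that the data are a random sample of size $N$. Normalize $\delta(z_0)=0$ at one support point. Let $\vartheta=(\theta,\delta,s,\sigma,c)$ range over a compact set that contains the true value and whose elements satisfy Assumptions \ref{a1} and \ref{a2}. Let the distribution $F$ of $A$ be unrestricted.

Write $Q_z(\vartheta,F)$ for the implied distribution of $(S,P)$ given $Z=z$, and $\hat Q_z$ for the empirical one. Let $(\hat\vartheta,\hat F)$ minimize $\sum_z d_{BL}(Q_z(\vartheta,F),\hat Q_z)$ to within $1/N$, where $d_{BL}$ is the bounded Lipschitz metric. The estimated distribution of perceived returns is
\begin{equation}\label{est}
\widehat{\Pr}(\widetilde\pi\le y\mid Z=z)=\int\Phi\left(\frac{y-\hat\theta(z)+\hat\delta(z)+a}{\sqrt{\hat\sigma^2-2\hat c+\hat s^2}}\right)d\hat F(a).
\end{equation}
Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density.

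\begin{prop}
If perceived returns are identified, then almost surely $\hat\psi\to\psi$ and (\ref{est}) converges to the true distribution function uniformly in $y$.
\end{prop}

\pf{Proof} Almost surely the criterion at the true structure tends to zero, so $Q_z(\hat\vartheta,\hat F)$ converges weakly to the true $Q_z$. The fitted price distributions are therefore tight. Because $\hat s$ is bounded, so is the sequence $\hat F$. Every subsequence of $(\hat\vartheta,\hat F)$ thus has a further subsequence with a limit. The distribution of $(\widetilde\pi,P)$ given $z$ is weakly continuous in $(\vartheta,F)$, and so is $Q_z$, because $\widetilde\pi$ has no atom at zero. Each limit therefore generates the observed distribution, and so has the true $\psi$ and the true distribution of perceived returns. Convergence is uniform because the limiting distribution function is continuous. $\blacksquare$

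\section{Examples}

The examples are population calculations.

\subsection{A Poorly Publicized Instrument}

The second simulation in Harris (2021) has two exogenous price shocks. Agents know $z_2$ but perceive only $5/9$ of the effect of $z_1$. Suppose that only $z_1$ is recorded, so that $Z=z_1$ and $A=z_2$. His parameter values give
\[
\theta(z)=1+\tfrac49z,\qquad\delta(z)=z,\qquad s^2=27,\qquad\sigma^2=\tfrac{209}{9},\qquad c=14,
\]
which satisfy both assumptions. Treating $z_1$ as known inflates perceived returns by the factor $9/5$. In his design $z_2$ is normal, and Theorem \ref{main}(a) shows that the scale cannot be recovered from these data. If $z_2$ has any nondegenerate distribution other than a normal one, the same three observed variables identify perceived returns.

\subsection{Non-Normal Prices without Identification}\label{fail}

Let $Z$ be constant and $\theta=\delta=0$. Appendix \ref{counter} constructs a non-normal density with $\phi/2\le f\le3\phi/2$ for which
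\begin{equation}\label{pair}
(\sigma,c)=(1,0)\qquad\text{and}\qquad(\sigma,c)=(\sqrt5/3,\,1/3)
\end{equation}
both give $\Pr(S=1\mid P)=\Phi(-P)$. A probit with exogenous prices fits these data exactly, yet the variance of perceived returns may be either $Var(P)+1$ or $Var(P)-1/9$.

Assumption \ref{a2} cannot be removed from Theorem \ref{main}(b). Let $s^2=9/10$ and let $A$ have density proportional to $a^2\exp(-5a^2)$. Then $f(p)=\phi(p)(p^2+9)/10$, which is not nearly normal. Appendix \ref{counter} verifies that $(\sigma,c)=(1,0)$ and $(\sqrt5/3,\,2/3)$ generate the same data.

\section{Conclusions}

Measuring perceived returns in money requires price variation that agents know about, but the researcher need not observe its source. With normal errors and a covariate that shifts choices, any departure of residual prices from normality suffices. The results rest on the assumption that this departure comes from known, exogenous variation, which must be defended in each application. I have not derived convergence rates, and I do not know whether Assumption \ref{a2} can be removed from Theorem \ref{main}(a) outside the cases in Theorem \ref{ext}.

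\section*{References}
\begin{description}\small
\item Dickstein, M. J., and E. Morales (2018): ``What Do Exporters Know?'' \emph{Quarterly Journal of Economics}, 133.
\item Dong, Y. (2010): ``Endogenous Regressor Binary Choice Models without Instruments, with an Application to Migration,'' \emph{Economics Letters}, 107.
\item Ebbes, P., M. Wedel, U. B\"ockenholt, and T. Steerneman (2005): ``Solving and Testing for Regressor-Error (in)Dependence When No Instrumental Variables Are Available,'' \emph{Quantitative Marketing and Economics}, 3.
\item Escanciano, J. C., D. Jacho-Ch\'avez, and A. Lewbel (2016): ``Identification and Estimation of Semiparametric Two-Step Models,'' \emph{Quantitative Economics}, 7.
\item Geary, R. C. (1942): ``Inherent Relations between Random Variables,'' \emph{Proceedings of the Royal Irish Academy A}, 47.
\item Harris, C. (2021): ``Identifying and Estimating Perceived Returns to Binary Investments,'' arXiv:2101.10941.
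\item Kagan, A. M., Yu. V. Linnik, and C. R. Rao (1973): \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\item K\"uchenhoff, H. (1995): ``The Identification of Logistic Regression Models with Errors in the Variables,'' \emph{Statistical Papers}, 36.
\item Lewbel, A., S. M. Schennach, and L. Zhang (2024): ``Identification of a Triangular Two Equation System without Instruments,'' \emph{Journal of Business and Economic Statistics}, 42.
\item Mayer, A., and D. Wied (2024): ``Endogeneity Corrections in Binary Outcome Models with Nonlinear Transformations: Identification and Inference,'' working paper.
\item Reiers{\o}l, O. (1950): ``Identifiability of a Linear Relation between Variables Which Are Subject to Error,'' \emph{Econometrica}, 18.
\item Rivers, D., and Q. H. Vuong (1988): ``Limited Information Estimators and Exogeneity Tests for Simultaneous Probit Models,'' \emph{Journal of Econometrics}, 39.
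\item Schennach, S. M., and Y. Hu (2013): ``Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models without Side Information,'' \emph{Journal of the American Statistical Association}, 108.
\item Taylor, L., and J. N. Wulff (2026): ``Plausibly Exogenous Instruments in Probit Models: Sensitivity Bounds for Average Partial and Interaction Effects,'' arXiv:2611.23438.
\end{description}

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{main}}

\subsection{Observationally Equivalent Structures}\label{prelim}

Consider two structures, $j=1,2$, that satisfy Assumption \ref{a1} and generate the same data. No probability distribution is invariant under a nonzero translation, so $\delta_1-\delta_2$ is almost surely constant. Absorb this constant in $A$. The structures then share $\delta$, the residual $U=P-\delta(Z)$, and its density $f$.

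For almost every $z$ they give the same distribution of $(S,U)$ given $Z=z$. Fix such a $z$, and for each structure set
\[
\gamma=1/\sigma,\qquad b=c/\sigma,\qquad\eta=(\theta(z)-\delta(z))/\sigma,\qquad n(p)=\gamma p-\eta .
\]
Then $|b|<s$, and Assumption \ref{a2} reads $b\gamma<1$. With $\chi=e/\sigma$ we have $S=\one\{\chi\ge n(U)\}$, and $U-b\chi$ is independent of $\chi$.

Let $\bar s=\max(s_1,s_2)$, and let $F$ be the distribution of $A$ in a structure that attains this maximum. For $|b|<\bar s$, let $f_b$ be the density of $F*\mathcal N(0,\bar s^2-b^2)$. Comparing characteristic functions shows that $U-b_j\chi_j$ has density $f_{b_j}$. Each $f_b$ is positive and smooth and vanishes at infinity. It and its derivatives are bounded, locally uniformly in $b$, and $\partial_bf_b=-bf_b''$. Define
\[
H(p,n,b)=\int_n^\infty\phi(v)f_b(p-bv)\,dv .
\]
The derivative of the integrand in $b$ equals $\partial_v[\phi(v)f_b'(p-bv)]$, so
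\begin{equation}\label{partials}
\partial_nH=-\phi(n)f_b(p-bn),\qquad\partial_bH=-\phi(n)f_b'(p-bn).
\end{equation}
In structure $j$, $\Pr(S=1\mid U=p,Z=z)f(p)=H(p,n_j(p),b_j)$. By continuity, equivalence at $z$ means that
\begin{equation}\label{equiv}
H(p,n_1(p),b_1)=H(p,n_2(p),b_2)\qquad\text{for all }p .
\end{equation}
If $b_1=b_2$, strict monotonicity in $n$ gives $n_1=n_2$ for almost every $z$, and hence $\psi_1=\psi_2$. So if identification fails, we may take $b_1<b_2$. Lemmas \ref{order}--\ref{two} concern such a pair, with both structures satisfying Assumption \ref{a2}.

\begin{lem}\label{order}
$\gamma_1<\gamma_2$.
\end{lem}

\pf{Proof} Let
\[
J(p)=\int_{b_1}^{b_2}\frac{f_b(p-bn_2(p))}{1-b\gamma_2}\,db .
\]
The denominator is at least $1-b_2\gamma_2>0$. Thus $J$ is positive, and it tends to zero as $p\to\pm\infty$ by dominated convergence. By (\ref{partials}) and (\ref{equiv}),
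\[
\phi(n_2)J'(p)=H(p,n_2,b_1)-H(p,n_2,b_2)=H(p,n_2,b_1)-H(p,n_1,b_1),
\]
so $J'$ has the sign of $n_1-n_2$. If $\gamma_1\ge\gamma_2$, this affine function is nonnegative near $+\infty$ or nonpositive near $-\infty$. Either contradicts the fact that $J$ is positive and tends to zero. $\blacksquare$

\begin{lem}\label{normalize}
There are $w>0$, not depending on $z$, and $m$ with the following property. After $U$ is replaced by $\sqrt w(U-m)$, we have $|b_j|<1$, and
\[
g=\frac{\gamma_j-b_j}{\sqrt{1-b_j^2}},\qquad x=\frac{\eta_j}{\sqrt{1-b_j^2}}
\]
do not depend on $j$.
\end{lem}

\pf{Proof} The replacement sends $(\gamma,b,\eta)$ to $(\gamma/\sqrt w,\ b\sqrt w,\ \eta-\gamma m)$ and preserves $b\gamma$. For $0\le w<\bar w=1/\max_jb_j^2$, put $r_j=(1-wb_j^2)^{1/2}$ and $g_j(w)=(\gamma_j-wb_j)/r_j$. Lemma \ref{order} gives $g_1(0)<g_2(0)$.

Let $w\uparrow\bar w$. If $b_2^2$ attains the maximum, then $b_2>0$ and $g_2\to-\infty$, because $b_2\gamma_2<1$. If $b_1^2$ attains it, then $b_1<0$ and $g_1\to+\infty$. If $b_j^2$ does not attain it, $g_j$ stays bounded. Hence $g_1(w)=g_2(w)$ for some $w\in(0,\bar w)$.

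At this $w$, the numbers $\gamma_j/r_j=g_j(w)+wb_j/r_j$ differ, since $b/\sqrt{1-wb^2}$ is strictly increasing. So some $m$ equates the two values of $(\eta_j-\gamma_jm)/r_j$. $\blacksquare$

\subsection{Identification without a Covariate}

Work in the units of Lemma \ref{normalize}. For $|b|<\min(1,\bar s)$, write
\[
r=\sqrt{1-b^2},\qquad t=b/r,\qquad G_t(y)=\frac{rf_b(r^2y)}{\phi(ry)},\qquad\lambda_t=1-gt .
\]
Thus $G_0=f/\phi$. Let $t_j$ correspond to $b_j$. Since $\lambda_{t_j}=(1-b_j\gamma_j)/(1-b_j^2)>0$, the range of $\lambda_t$ over $[t_1,t_2]$ is an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. For $\zeta$ standard normal,
\begin{equation}\label{heat}
G_t(y)=\E\,G_{t'}\big(y+\sqrt{t'^2-t^2}\,\zeta\big),\qquad|t|\le|t'| .
\end{equation}
To see this, let $Y'\sim\mathcal N(0,r'^2)$, and let $Y\sim\mathcal N(0,r^2)$ equal $Y'$ plus independent normal noise. The same noise turns $f_{b'}$ into $f_b$, so the likelihood ratios satisfy $G_t(Y/r^2)=\E[G_{t'}(Y'/r'^2)\mid Y]$. Given $Y=r^2y$, the variable $Y'/r'^2$ is normal with mean $y$ and variance $r'^{-2}-r^{-2}=t'^2-t^2$.

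\begin{lem}\label{average}
Equation (\ref{equiv}) is equivalent to
\begin{equation}\label{deriv}
\int_{t_1}^{t_2}G_t'(\lambda_tp+tx)\,dt=0\qquad\text{for all }p .
\end{equation}
Consequently, for a constant $C>0$,
\begin{equation}\label{const}
\int_{t_1}^{t_2}\lambda_t^{-1}G_t(\lambda_tp+tx)\,dt=C\qquad\text{for all }p .
\end{equation}
\end{lem}

\pf{Proof} Fix $p$, put $q=gp-x$, and follow the path $n=bp+rq$, which passes through $n_j(p)$ at $b=b_j$. Let $y=p-tq=\lambda_tp+tx$. Then
\[
\frac{dn}{db}=y,\qquad p-bn=r^2y,\qquad\phi(n)\phi(ry)=\phi(p)\phi(q),\qquad\frac{dt}{db}=r^{-3}.
\]
Also $G_t'(y)=r^3[yf_b(r^2y)+f_b'(r^2y)]/\phi(ry)$. By (\ref{partials}),
\[
\frac{d}{db}H(p,bp+rq,b)=-\phi(p)\phi(q)\,G_t'(y)\,\frac{dt}{db}.
\]
Integrating in $b$ proves the equivalence. This step uses only that $g$ and $x$ are common to the two structures. The left side of (\ref{const}) is positive, and its derivative in $p$ is the left side of (\ref{deriv}). $\blacksquare$

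\begin{lem}\label{growth}
Let $t_*=\max_j|t_j|$ and $W=G_{t_*}$. Then $\int_{-R}^RW=O(R)$, and (\ref{near}) holds with $f^\circ=\phi$.
\end{lem}

\pf{Proof} By (\ref{heat}), every interval $I$ of length at least one satisfies
\begin{equation}\label{compare}
\int_IG_t\ge C_0\int_IW\quad\text{for }|t|\le t_*,\qquad C_0=\Phi\big(1/(2t_*)\big)-\tfrac12>0 .
\end{equation}
Integrating (\ref{const}) over $p\in[0,R]$ gives
\begin{equation}\label{integrated}
\int_{t_1}^{t_2}\lambda_t^{-2}\int_{tx}^{tx+\lambda_tR}G_t(y)\,dy\,dt=CR .
\end{equation}
Each inner interval contains $[t_*|x|,\ \lambda_-R-t_*|x|]$, so (\ref{compare}) gives $\int_0^RW=O(R)$. The negative half-line is treated in the same way. Hence the increasing function $V(y)=\int_0^yW$ is $O(1+|y|)$.

With $\tau_t=(t_*^2-t^2)^{1/2}$, (\ref{heat}) gives
\[
\int_{y_1}^{y_2}G_t=\E[V(y_2+\tau_t\zeta)-V(y_1+\tau_t\zeta)].
\]
Taking $t=0$ proves the upper bound in (\ref{near}). Splitting the expectation according to whether $|tx+\tau_t\zeta|\le R$ shows that the inner integral in (\ref{integrated}) is at most $V((\lambda_++1)R)+O(1)$, uniformly in $t$. Therefore $\liminf_{R\to\infty}V(R)/R>0$. Now (\ref{compare}) at $t=0$ gives the lower bound in (\ref{near}) as $R\to+\infty$. The case $R\to-\infty$ is symmetric. $\blacksquare$

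\pf{Proof of Theorem \ref{main}(b)} Near normality is preserved by affine changes of units. By Lemma \ref{growth}, it holds whenever identification fails. $\blacksquare$

\subsection{Identification with a Covariate}

\begin{lem}\label{two}
If (\ref{const}) also holds with some $x'\ne x$ in place of $x$, possibly with another constant, then $f=\phi$.
\end{lem}

\pf{Proof} By Lemma \ref{growth}, $W$ is a tempered distribution. It suffices to show that its Fourier transform $\widehat W$ vanishes on $(0,\infty)$. Since $W$ is real, $\widehat W$ is then supported at zero, so $W$ is a polynomial. A positive polynomial with $\int_{-R}^RW=O(R)$ is constant. By (\ref{heat}), $f/\phi$ is then constant. I use $\widehat G_t(\omega)=\exp\{(t^2-t_*^2)\omega^2/2\}\widehat W(\omega)$ throughout.

\emph{Step 1: the case $g=0$.} Here $b_j=\gamma_j>0$, so $0<t_1<t_2$. Transforming (\ref{const}) shows that, on $\omega>0$, the product of $\widehat W$ and the smooth function $\int_{t_1}^{t_2}e^{i\omega xt}h(t)\,dt$ is zero, where $h(t)=e^{t^2\omega^2/2}$. This integral is positive if $x=0$. If $x\ne0$, integration by parts and $h'>0$ give
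\[
\Big|\omega x\int_{t_1}^{t_2}e^{i\omega xt}h\,dt\Big|\ge h(t_2)-h(t_1)-\Big|\int_{t_1}^{t_2}e^{i\omega xt}h'\,dt\Big|>0 .
\]
So $\widehat W=0$ on $(0,\infty)$. Assume from now on that $g\ne0$, and put $\Lambda=\lambda_+/\lambda_->1$.

\emph{Step 2: two integral equations.} For a distribution $\mu$ on $(0,\infty)$ and a smooth kernel $K$, define
\[
T_K\mu(\ell)=\int_1^\Lambda\ell K(\ell,v\ell)\,\mu(v\ell)\,dv .
\]
For a function $\mu$ this is $\int_\ell^{\Lambda\ell}K(\ell,\omega)\mu(\omega)\,d\omega$. The identity
\begin{equation}\label{leibniz}
(T_K\mu)'(\ell)=\Lambda K(\ell,\Lambda\ell)\mu(\Lambda\ell)-K(\ell,\ell)\mu(\ell)+T_{\partial_\ell K}\mu(\ell)
\end{equation}
extends from smooth functions to distributions by density. Dilations and smooth multipliers preserve local Sobolev regularity, so (\ref{leibniz}) implies
\begin{equation}\label{smooth}
\mu\in H^d_{loc}(\ell_1,\Lambda\ell_2)\quad\Longrightarrow\quad T_K\mu\in H^{d+1}_{loc}(\ell_1,\ell_2).
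\end{equation}

Since $\lambda_tp+tx=\lambda_t(p-x/g)+x/g$, (\ref{const}) says that
\[
\int_{\lambda_-}^{\lambda_+}\lambda^{-1}G_{(1-\lambda)/g}(x/g+\lambda p)\,d\lambda
\]
is constant in $p$. Its transform at frequencies $k>0$ is
\[
\int_{\lambda_-}^{\lambda_+}\lambda^{-2}e^{ikx/(g\lambda)}\,\widehat G_{(1-\lambda)/g}(k/\lambda)\,d\lambda=0 .
\]
Put $\omega=k/\lambda$, so that $t\omega=(\omega-k)/g$. Set $\ell=k/\lambda_+$, $\kappa=\lambda_+/g^2$, $\Delta=(x'-x)/g\ne0$, and
\[
\mu(\omega)=\exp\{i\omega x/g+(g^{-2}-t_*^2)\omega^2/2\}\,\widehat W(\omega).
\]
After nonvanishing factors that depend only on $\ell$ are cancelled, the equations for $x$ and $x'$ become
\begin{equation}\label{volterra}
T_K\mu=0\qquad\text{for }K=e^{-\kappa\ell\omega}\text{ and for }K=e^{-\kappa\ell\omega+i\Delta\omega}.
\end{equation}

\emph{Step 3: $\mu$ vanishes near zero.} Differentiating (\ref{volterra}) gives two linear equations for $\mu(\ell)$ and $\mu(\Lambda\ell)$. Their determinant has modulus
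\[
\Lambda e^{-\kappa(\Lambda+1)\ell^2}\,|e^{i\Delta\Lambda\ell}-e^{i\Delta\ell}|,
\]
which is at least a positive multiple of $\ell$ on some interval $(0,\ell_0)$. Both kernels $\partial_\ell K$ are $O(\ell)$ on $\ell\le\omega\le\Lambda\ell$. Solving the equations gives
\begin{equation}\label{solved}
\mu(\ell)=T_{K_1}\mu(\ell),\qquad\mu(\Lambda\ell)=T_{K_2}\mu(\ell),\qquad0<\ell<\ell_0,
\end{equation}
with smooth kernels bounded by some $M$ on that region.

Take $0<\varepsilon<\ell_0/\Lambda^2$. On $(\varepsilon,\Lambda^3\varepsilon)$, $\mu$ belongs to some $H^d_{loc}$. By (\ref{smooth}), the first equation in (\ref{solved}) raises $d$ by one on $(\varepsilon,\Lambda^2\varepsilon)$, and the second does so on $(\Lambda\varepsilon,\Lambda^3\varepsilon)$. These intervals cover $(\varepsilon,\Lambda^3\varepsilon)$. Iterating shows that $\mu$ is smooth on $(0,\ell_0)$.

Now apply (\ref{solved}) with $\ell\in[\varepsilon,\Lambda\varepsilon]$ to obtain
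\[
\max_{[\varepsilon,\Lambda^2\varepsilon]}|\mu|\le M\Lambda^2\varepsilon\max_{[\varepsilon,\Lambda^2\varepsilon]}|\mu| .
\]
The maximum is therefore zero for all small $\varepsilon$.

\emph{Step 4: $\mu$ vanishes everywhere.} Suppose that $\mu=0$ on $(0,\ell_1)$. Differentiating the first equation in (\ref{volterra}) gives $\mu(\Lambda\ell)=T_{K_3}\mu(\ell)$ on $(0,\ell_1)$, with $K_3$ smooth and bounded. Iterating (\ref{smooth}) shows that $\mu$ is smooth on $(0,\Lambda\ell_1)$. There it satisfies $|\mu(\omega)|\le M'\int_0^\omega|\mu|$, so it vanishes by Gr\"onwall's inequality. Repeating this step covers $(0,\infty)$. $\blacksquare$

\pf{Proof of Theorem \ref{main}(a)} Suppose that identification fails. Because $Z$ shifts choices, (\ref{equiv}) holds at two points $z,z'$ with different values of $\eta_1$. Apply Lemma \ref{normalize} at each, with the same $w$. By Lemma \ref{growth}, in the original units (\ref{near}) holds for both the $\mathcal N(m,1/w)$ and the $\mathcal N(m',1/w)$ density.

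If $m\ne m'$, the ratio of these densities tends to infinity in one direction. The lower bound in (\ref{near}) for one then contradicts the upper bound for the other. So $m=m'$, and (\ref{const}) holds in common units for two different values of $x$. By Lemma \ref{two}, $f$ is normal.

Conversely, suppose that $f$ is normal. Then $A$ is normal or constant, and we may center it by adjusting $\delta$. For $k>1$ define a new structure by
\[
A'=0,\qquad u'=U,\qquad e'=U+k(e-U),\qquad\theta'=\delta+k(\theta-\delta).
\]
It satisfies Assumption \ref{a1}. It satisfies Assumption \ref{a2} because
\[
\sigma'^2-c'=k[\sigma^2-c+(k-1)Var(e-U)]>0 .
\]
Its perceived return is $k\widetilde\pi$, and its choices and prices are unchanged. $\blacksquare$

\subsection{Counterexamples}\label{counter}

\begin{lem}\label{kernel}
Let $\mu_0(k)=k^{-1}\cos(2\pi\log_2k)$. There is a continuous real function $\mu=\mu_0+\mu_1$ on $(0,\infty)$ such that $\|\mu_1\|:=\sup_k|\mu_1(k)|e^{-k^2/10-2k}<\infty$ and
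\[
I(k):=\int_{k/2}^ke^{(k-\omega)^2/4}\mu(\omega)\,d\omega=0\qquad\text{for all }k>0 .
\]
\end{lem}

\pf{Proof} We have $I'=\mu-\mathcal T\mu$, where
\[
\mathcal T\mu(k)=\tfrac12e^{k^2/16}\mu(k/2)-\tfrac12\int_0^{k/2}ye^{y^2/4}\mu(k-y)\,dy .
\]
In the norm $\|\cdot\|$, the first term has operator norm at most $1/2$, because $1/16+1/40<1/10$. For $0\le y\le k/2$ we have $y^2/4+((k-y)^2-k^2)/10\le0$. The second term thus has norm at most $\frac12\int_0^\infty ye^{-2y}dy=1/8$. So $\mathcal T$ is a contraction on the continuous functions of finite norm.

Since $\mu_0(k/2)=2\mu_0(k)$, we have $|\mathcal T\mu_0-\mu_0|\le ke^{k^2/16}$, which has finite norm. Hence $\mu_1=\mathcal T\mu_1+(\mathcal T\mu_0-\mu_0)$ has a solution, and for it $I'=0$. Finally, $I(k)\to0$ as $k\downarrow0$, because $\int_{k/2}^k\mu_0=0$, $|\mu_0(k)|\le1/k$, and $\mu_1$ is bounded near zero. $\blacksquare$

\pf{Proof of Theorem \ref{main}(c)} Let $\bar t=\sqrt7/5$. For $|t|\le\bar t$ define
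\[
D_t(y)=\int_0^\infty\sin(\omega y)\,e^{(t^2/2-1/4)\omega^2}\mu(\omega)\,d\omega .
\]
Because $t^2/2-1/4\le-0.11$, the integral converges absolutely and may be differentiated in $y$. The functions $D_t$ are odd and satisfy (\ref{heat}).

They are also bounded. The contribution of $\mu_1$ is the sine transform of an integrable function. For $\mu_0$, the function $h=e^{(t^2/2-1/4)\omega^2}\mu_0$ satisfies $|h|\le1/\omega$ and $h'=O(\omega^{-2})$. The integral over $\omega<1/|y|$ is at most one in absolute value, and the remainder is bounded by integration by parts. Moreover $D_0$ is not constant, because $D_0'$ is the cosine transform of a nonzero integrable function.

Choose $\varepsilon>0$ with $\varepsilon|D_{\bar t}|\le1/2$. Let $s^2=7/32$ and $\bar r^2=1-s^2$, so that $s/\bar r=\bar t$. Give $A$ the density
\[
\bar r^{-1}\phi(a/\bar r)\,[1+\varepsilon D_{\bar t}(a/\bar r^2)],
\]
which integrates to one by oddness. The argument for (\ref{heat}) gives $G_t=1+\varepsilon D_t$. Thus $f/\phi$ is nonconstant and lies in $[1/2,3/2]$, so $f$ is not normal.

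Both parameter pairs in (\ref{pair}) satisfy $b^2<s^2$ and $c<\sigma^2$. They have $g=1$ and $x=0$, with $t_1=0$ and $t_2=1/2$. Substituting $k=(1-t)\omega$,
\begin{align*}
\int_0^{1/2}D_t'((1-t)p)\,dt
&=\int_0^\infty\cos(kp)\int_k^{2k}e^{(\omega-k)^2/2-\omega^2/4}\mu(\omega)\,d\omega\,dk\\
&=\int_0^\infty\cos(kp)\,e^{-k^2/2}I(2k)\,dk=0 .
\end{align*}
So (\ref{deriv}) holds, and the two structures generate the same data. $\blacksquare$

\medskip
In the second example of Section \ref{fail}, the argument for (\ref{heat}) gives $G_t(y)=(y^2+9-t^2)/10$. The two parameter pairs have $g=1$, $x=0$, $t_1=0$, and $t_2=2$. Equation (\ref{deriv}) holds because $\int_0^2(1-t)\,dt=0$.

\section{Proof of Theorem \ref{ext}}

\pf{Proof of (a)} Use the notation introduced before Lemma \ref{order}, which does not rely on Assumption \ref{a2}. An equivalent structure cannot have a larger $s$ than the true one, since the true $A$ would then have a normal convolution factor and full support. If it has a smaller $s$, move the excess normal component from its $A$ to its $u$, which leaves its $\psi$ unchanged. Both structures then have the same $s$ and the same distribution $F$ of $A$. Choose units with $s=1$, and suppose that $b_1<b_2$.

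Given $A=a$ and $U=p$, the choice probability is $\Phi(x_j-g_jp-t_ja)$, where
\[
(x_j,g_j,t_j)=(\eta_j,\ \gamma_j-b_j,\ b_j)\big/\sqrt{1-b_j^2},\qquad t_1<t_2 .
\]
Equivalence requires
\[
\int[\Phi(x_1-g_1p-t_1a)-\Phi(x_2-g_2p-t_2a)]\,\phi(p-a)\,dF(a)=0\qquad\text{for all }p .
\]
If $g_1\ne g_2$, some $p$ gives the integrand one strict sign on a half-line that contains the support of $F$. So $g_1=g_2=g$. Translating $A$ and $U$ by a common constant makes $x_1=x_2=x$. Writing the bracket as $\int_{t_1}^{t_2}a\,\phi(x-gp-ta)\,dt$ and dividing by $\phi(x-gp)\phi(p)$ gives
\[
\int\!\!\int_{t_1}^{t_2}e^{p(1-gt)a}\;a\,e^{xta-t^2a^2/2-a^2/2}\,dt\,dF(a)=0\qquad\text{for all }p .
\]
By uniqueness of Laplace transforms, the restrictions of the measure $|a|e^{xta-t^2a^2/2-a^2/2}dt\,dF(a)$ to $a>0$ and to $a<0$ have the same image under $\omega=(1-gt)a$. This image is nonzero because $F$ is nondegenerate.

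The range $[\lambda_-,\lambda_+]$ of $1-gt$ must therefore have $\lambda_-<0<\lambda_+$, since otherwise the two images would lie on opposite half-lines. Let $\underline a<0<\bar a$ be the extremes of the support of $F$. The supports of the two images have convex hulls $\bar a[\lambda_-,\lambda_+]$ and $\underline a[\lambda_-,\lambda_+]$. One is bounded, so both are, and their equality gives $\underline a=-\bar a$ and $\lambda_-=-\lambda_+$.

Equating the densities of the two images yields, for almost every $\omega$,
\[
\int_{a>|\omega|/\lambda_+}e^{a\omega/g^2}dM(a)=\int_{a<-|\omega|/\lambda_+}e^{a\omega/g^2}dM(a),\qquad dM=e^{xa/g-a^2/(2g^2)-a^2/2}dF .
\]
Take $\omega\in(0,\lambda_+\bar a)$ such that this holds at both $\omega$ and $-\omega$. The equation at $\omega$ gives $M(a>\omega/\lambda_+)<M(a<-\omega/\lambda_+)$. The equation at $-\omega$ gives the reverse strict inequality, a contradiction. $\blacksquare$

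\pf{Proof of (b) and (c)} I use three classical facts (see Kagan, Linnik, and Rao, 1973).
\begin{itemize}
\item If the $L_j$ are continuous, the $k_j$ are distinct, and the finite sum $\sum_jL_j(\omega+k_j\omega')$ is a polynomial near the origin, then each $L_j$ is a polynomial near zero.
\item A variable whose log characteristic function is a polynomial near zero is normal or constant (Marcinkiewicz).
\item Independent summands of a normal or constant variable are normal or constant (Cram\'er).
\end{itemize}

In both cases $e=\rho u+\xi$, with $\xi$ nondegenerate normal and independent of $(A,u)$. As before, equivalent structures may be taken to share $U$. Let $T=U-e-h_0$, so that $\widetilde\pi=h_1Z-T$. For each Borel set $B$, the function $z\mapsto\Pr(U\in B,\ T\le h_1z)$ is real analytic because of $\xi$. The data therefore determine it on the whole line.

It follows that in two equivalent structures $(U,T_2)$ has the distribution of $(U,kT_1)$, where $k>0$ is the ratio of their slopes $h_1$. If $k=1$, they imply the same distribution of $(\widetilde\pi,P,Z)$. Otherwise, label them so that $k>1$. Writing $L$ for log characteristic functions,
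\[
L_{A_2}(\omega+\omega')+L_{u_2}(\omega+(1-\rho_2)\omega')-L_{A_1}(\omega+k\omega')-L_{u_1}(\omega+k(1-\rho_1)\omega')
\]
is a polynomial near the origin.

In case (b) the $L_{u_j}$ are polynomials. Hence $A_1$ is normal or constant, and $f$ is normal. In case (c), $k$ exceeds $1$ and $1-\rho_2$, and it exceeds $k(1-\rho_1)$ unless $\rho_1=0$. Hence $A_1$ or $A_1+u_1$ is normal or constant, and in either event $A_1$ is. Each conclusion contradicts the corresponding hypothesis. $\blacksquare$

\section{Odds-Based Moment Inequalities and Endogeneity}

Harris (2021, Appendix C) studies the model
\[
S=\one\{X\theta-P+\rho u+\xi\ge0\},\qquad P=Z\delta+u,\qquad\xi\mid Z,u\sim\mathcal N(0,\sigma_\xi^2),
\]
where $X$ is a subvector of $Z$. He proves that the revealed preference inequalities of Dickstein and Morales (2018) hold when $\rho/(1-\rho)\ge0$. He argues, without proof, that the same is true of their odds-based inequalities. With $\Phi^*=\Phi((X\theta-P)/\sigma_\xi)$, these are
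\begin{equation}\label{odds}
\E\Big[S\frac{1-\Phi^*}{\Phi^*}-(1-S)\,\Big|\,Z\Big]\ge0,\qquad
\E\Big[(1-S)\frac{\Phi^*}{1-\Phi^*}-S\,\Big|\,Z\Big]\ge0 .
\end{equation}
The integrands are bounded below, and the expectations may equal $+\infty$.

\begin{prop}
The inequalities (\ref{odds}) hold in every such model with $\E[u\mid Z]=0$ if and only if $0\le\rho\le1$. They hold in every such model with $u$ symmetric about zero given $Z$ if and only if $0\le\rho\le2$.
\end{prop}

\pf{Proof} Condition on $Z$. Put $a=(X\theta-Z\delta)/\sigma_\xi$, $v=u/\sigma_\xi$, $k=1-\rho$, and $L=\log\Phi$, which is concave. The first inequality says that $\E R(v)\ge1$, where
\[
R(v)=\Phi(a-kv)/\Phi(a-v).
\]
The second is the same statement for $(-a,-v)$.

If $0\le k\le1$, concavity gives $L(a-kv)-L(a-v)\ge(1-k)vL'(a)$ for $v$ of either sign. Hence $R(v)\ge1+(1-k)vL'(a)$, and the right side has mean one. If $|k|\le1$, concavity gives $R(v)R(-v)\ge1$. Hence $R(v)+R(-v)\ge2$, which settles the symmetric case.

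If $|k|>1$, let $v=\pm\varepsilon$ with equal probabilities. Then
\[
\E R(v)=1+\tfrac12\varepsilon^2\big[(k^2-1)L''(a)+(1-k)^2L'(a)^2\big]+o(\varepsilon^2).
\]
Since $L''(a)=-L'(a)(a+L'(a))$ and $L'(a)\downarrow0$, the bracket is negative for large $a$.

If $k<0$, take $a>0$ and $M=a/|k|$. Let $v=-M$ with probability $\varepsilon$, and $v=M\varepsilon/(1-\varepsilon)$ otherwise, so that $\E v=0$. At $\varepsilon=0$, $\E R(v)$ equals one and has derivative
\[
\frac{1}{2\Phi(a+M)}-1+M(1-k)L'(a),
\]
which tends to $-1/2$ as $a\to\infty$. In both cases the first inequality fails for large $a$ and small $\varepsilon$. $\blacksquare$

\end{document}
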